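\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\mean}{\mathfrak m}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\id}{\mathbf 1}
\renewcommand{\d}{\mathrm d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Classification of the Stochastic Orders\\ That Admit Model Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model aggregation (MA) replaces a collection of loss distributions by its least upper bound in a stochastic order. We determine all orders for which this is possible, among the partial orders that are generated by increasing test functions and are invariant under changes of location and scale. On distributions with finite mean, least upper bounds exist if and only if the order is first-order dominance, one of Fishburn's fractional orders of degree between one and two, or a second-order rule generated by a kinked linear function. All of these orders are complete lattices. We obtain the classification under every moment condition of order at least one; with finite variance, the fractional orders cease to be lattices. As consequences, no order of this kind that is preserved by increasing affine maps admits MA in dimension two or more, and the expectiles are the only coherent risk measures for which MA always reproduces the worst-case risk value.
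\end{abstract}

\section{Introduction}

A risk analyst who holds several models for one loss often needs a single conservative model that can stand in for all of them. \citet{MWW22} proposed to take the least upper bound of the candidate distributions in a stochastic order, and called this the \emph{model aggregation (MA) approach}. They developed it for first-order stochastic dominance $\preceq_1$ and for the increasing convex order $\preceq_2$. They also showed that agreement of MA with worst-case risk evaluation on convex uncertainty sets, together with standard axioms, singles out Value-at-Risk (VaR) under the first order and Expected Shortfall (ES) under the second.

The approach requires that least upper bounds exist, and this property has been investigated one order at a time. The lattice structure of first- and second-order dominance on the real line is treated by \citet{KR00}, \citet{MS06} and \citet{N19}. Counterexamples are known for several multivariate orders; see \citet{KKO77}, \citet{MS06} and \citet{BR14}. Many other orders are used in decision theory, including those of \citet{F76,F80}, \citet{TWHT15} and \citet{MSTW17}. \citet{MWW22} name fractional and multivariate orders as directions in which MA should be extended. The following questions therefore come before any such extension.
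\begin{enumerate}[Q1.]
\item Which stochastic orders admit model aggregation?
\item When two models can be aggregated, can infinitely many be, and how is the result computed?
\item Is there a multivariate version of the approach?
\item If the order may be chosen freely, for which coherent risk measures does aggregation add no conservatism?
\end{enumerate}

We consider all partial orders that are generated by increasing test functions and do not depend on the origin or the unit of measurement. The test functions may form an arbitrary set, with no assumption of smoothness or shape. Our main result, Theorem~\ref{th:main} in Section~\ref{sec:main}, answers Q1 for this class. For distributions with finite mean, the orders that admit MA form the boundary of a triangle with one point removed. Its vertices are first-order dominance, the increasing convex order and the increasing concave order. Two edges consist of Fishburn's fractional orders, and the third consists of almost second-order dominance rules.

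The orders on the edges are known. To our knowledge, their lattice property is new, as is the converse statement that there are no others. The converse is the main difficulty. We show that least upper bounds turn a cone of test functions into a Choquet simplex, use Fourier analysis to prove that its extreme rays are translates of one power function, and then decide which power functions can occur. A classification of a similar nature for a different property, the existence of order-preserving couplings, was recently given by \citet{YY26}.

Section~\ref{sec:compute} answers Q2 by showing that all orders in the list are complete lattices on distributions with finite mean. Section~\ref{sec:multi} gives a negative answer to Q3 for all orders preserved by increasing affine maps. Section~\ref{sec:ex} answers Q4 with a characterization of expectiles. Section~\ref{sec:conclude} discusses the scope of the results. The proofs are in the appendices.

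\section{Preliminaries and notation}\label{sec:prelim}

Fix $p\in[1,\infty)$, and let $\M_p$ be the set of distributions on $\R$ with finite $p$th moment. A distribution is identified with its cdf. We write $F_X$ for the distribution of $X$, $\mean(F)$ for the mean of $F$, and $\delta_x$ for the point mass at $x$. Let $x_\pm=\max\{\pm x,0\}$ and $\pi_F(t)=\int(x-t)_+\,\d F(x)$. Then $F\preceq_1G$ means $F\ge G$, and $F\preceq_2G$ means $\pi_F\le\pi_G$. Monotonicity is meant in the weak sense.

\subsection{Admissible orders}

\begin{definition}
A relation $\preceq$ on $\M_p$ is an \emph{admissible order} if it has the following properties.
\begin{itemize}
\item[(A1)] There is a set $\mathcal U$ of increasing functions, each $O(|x|^p)$ at infinity, such that $F\preceq G$ if and only if $\int u\,\d F\le\int u\,\d G$ for all $u\in\mathcal U$.
\item[(A2)] If $F\preceq G$ and $G\preceq F$, then $F=G$.
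\item[(A3)] If $F_X\preceq F_Y$, then $F_{aX+b}\preceq F_{aY+b}$ for all $a>0$ and $b\in\R$.
\end{itemize}
It is an \emph{MA order} if, in addition, any $F,G\in\M_p$ have a supremum $F\vee G$ in $(\M_p,\preceq)$.
\end{definition}

Property (A1) describes an integral stochastic order in which larger losses are riskier. The growth condition only makes the integrals finite. Property (A2) makes the aggregated model unique, and (A3) makes it equivariant under cash transfers and changes of currency.

As in \citet{MWW22}, a lattice is called \emph{complete} if every nonempty set $\mathcal F$ that is bounded from above has a supremum $\bigvee\mathcal F$, and likewise for infima. The statement about infima follows from the one about suprema, applied to the set of lower bounds.

\subsection{Power orders}

For $0<s\le p$ and $\alpha\in[0,1]$, define
\[
u_{s,\alpha}(x)=\alpha x_+^s-(1-\alpha)x_-^s,\qquad \Pi_F(t)=\int u_{s,\alpha}(x-t)\,\d F(x).
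\]
The \emph{power order} $F\preceq_{s,\alpha}G$ holds if $\Pi_F\le\Pi_G$ on $\R$. It satisfies (A1) and (A3), and it obeys the reflection rule
\begin{equation}\label{eq:reflect}
F_X\preceq_{s,\alpha}F_Y\iff F_{-Y}\preceq_{s,1-\alpha}F_{-X}.
\end{equation}

The orders $\preceq_{s,0}$ and $\preceq_{s,1}$ compare lower and upper partial moments. They are the dominance of degree $1+s$ of \citet{F76,F80} and its mirror image; see also \citet{P13}. In particular, $\preceq_{1,1}$ is $\preceq_2$, and $\preceq_{1,0}$ is the increasing concave order. For $s=1$ we have
\begin{equation}\label{eq:kink}
\Pi_F(t)=(1-\alpha)(\mean(F)-t)+(2\alpha-1)\pi_F(t).
\end{equation}
We call $\preceq_{1,\alpha}$ with $\alpha\ne1/2$ a \emph{kinked order}. It tolerates a violation of second-order dominance up to a fixed multiple of the difference in means, as in the generalized almost second-degree dominance of \citet{TWHT15}.

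\section{Classification of MA orders}\label{sec:main}

\begin{theorem}\label{th:main}
Let $p\in[1,\infty)$. A relation on $\M_p$ is an MA order if and only if it is one of the following:
\begin{enumerate}[(a)]
\item first-order stochastic dominance $\preceq_1$;
\item a kinked order $\preceq_{1,\alpha}$ with $\alpha\in[0,1]\setminus\{1/2\}$;
\item a lower fractional order $\preceq_{s,0}$ with $0<s<1$;
\item an upper fractional order $\preceq_{s,1}$ with $p-1<s<1$.
\end{enumerate}
\end{theorem}

No order appears twice in this list (Remark~\ref{rem:distinct} in Appendix~\ref{app:rest}). For $p=1$, collapse the side $s=0$ of the square of parameters $(s,\alpha)$ to a single point representing $\preceq_1$. The list is then the boundary of the resulting triangle, apart from the point $(1,1/2)$, which compares only means.

By \eqref{eq:reflect}, infima exist for $\preceq_{s,\alpha}$ exactly when suprema exist for $\preceq_{s,1-\alpha}$. This gives the lattice version of the theorem.

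\begin{corollary}\label{cor:lattice}
An admissible order makes $\M_p$ a lattice if and only if it is $\preceq_1$, a kinked order, or one of $\preceq_{s,0}$ and $\preceq_{s,1}$ with $p-1<s<1$. For $p\ge2$, only $\preceq_1$ and the kinked orders remain.
\end{corollary}

The necessity part of Theorem~\ref{th:main} rests on two results. The first reduces an arbitrary set of test functions to two real parameters.

\begin{proposition}\label{prop:power}
Every MA order on $\M_p$ is $\preceq_1$ or a power order $\preceq_{s,\alpha}$ with $0<s\le p$.
\end{proposition}

The second excludes all degrees above two, including third-order dominance, and all S-shaped power functions.

\begin{proposition}\label{prop:exclude}
If $1<s\le p$, or if $0<s<1$ and $0<\alpha<1$, then $\preceq_{s,\alpha}$ is not an MA order on $\M_p$.
\end{proposition}

The rest of Theorem~\ref{th:main} follows from the results of Section~\ref{sec:compute}. We first apply the theorem to one of the extensions proposed by \citet{MWW22}.

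\begin{example}
For $\gamma\in(0,1)$, the fractional dominance of \citet{MSTW17} ranks $F$ below $G$ if
\[
\int_{-\infty}^t(G-F)_+\,\d x\le\gamma\int_{-\infty}^t(F-G)_+\,\d x\quad\text{for all }t\in\R.
\]
This order is admissible. It never compares distinct distributions with equal means, so it is not of type (b). For every $N>1$, it ranks $\frac12\delta_0+\frac12\delta_{N+1}$ below $\frac12\delta_1+\frac\gamma2\delta_N+\frac{1-\gamma}2\delta_{N+1}$. This comparison fails at $t=N$ for types (a) and (d). For type (c), it fails at $t=N+1$ once $(N+1)^s-N^s<\gamma$. Hence this order does not admit MA on any $\M_p$.
\end{example}

\section{Computing the aggregated model}\label{sec:compute}

An MA order is only required to aggregate two models. On $\M_1$, it can then aggregate every bounded uncertainty set. We give formulas for the new orders that emphasize large losses.

\begin{theorem}\label{th:complete}
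Each order listed in Theorem~\ref{th:main} for $p=1$ makes $\M_1$ a complete lattice. Let $\mathcal F\subseteq\M_1$ be nonempty and bounded from above under $\preceq_{s,\alpha}$, and put $P=\sup_{F\in\mathcal F}\Pi_F$ and $H=\bigvee\mathcal F$.
\begin{enumerate}[(a)]
\item If $0<s<1$ and $\alpha=1$, then $\Pi_H=P$, and
\[
\pi_H(x)=\frac1{\Gamma(1+s)\Gamma(1-s)}\int_x^\infty\frac{P(t)}{(t-x)^s}\,\d t.
\]
\item If $s=1$ and $1/2<\alpha<1$, then $\Pi_H=\max\{P,\Pi_{\delta_\mu}\}$, where
\[
\mu=\mean(H)=\max\left\{\lim_{t\to-\infty}\Big(t+\frac{P(t)}\alpha\Big),\ \lim_{t\to\infty}\Big(t+\frac{P(t)}{1-\alpha}\Big)\right\}.
\]
If $\mathcal F$ is finite, then $\Pi_H=P$.
\end{enumerate}
\end{theorem}

\begin{remark}
In part (a), $\Pi_F$ is a potential of $F$ for a spectrally one-sided stable process of index $1+s$. The order is thus a relative of the balayage order of \citet{R71}, and part (a) reflects the classical fact that a maximum of subharmonic functions is subharmonic. Our proof is direct.
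\end{remark}

\begin{example}
Let $\mathcal F$ be the $1$-Wasserstein ball of radius $\varepsilon>0$ around $F_0\in\M_1$. \citet{MWW22} showed that $\mathcal F$ has no upper bound under $\preceq_2$. It does have an aggregated model under $\preceq_{1,\alpha}$ for every $\alpha\in(1/2,1)$. Since $u_{1,\alpha}$ is $\alpha$-Lipschitz, $P\le\Pi_{F_0}+\alpha\varepsilon$, and moving a small mass far to the right shows that equality holds. The shift of $F_0$ by $\alpha\varepsilon/(1-\alpha)$ is therefore an upper bound, and Theorem~\ref{th:complete}(b) applies with $\mu=\mean(F_0)+\alpha\varepsilon/(1-\alpha)$.
\end{example}

The dependence on $p$ in Theorem~\ref{th:main} arises because aggregation under $\preceq_{s,1}$ can create a Pareto left tail of index $1+s$.

\begin{proposition}\label{prop:moments}
Let $p>1$ and $0<s<1$.
\begin{enumerate}[(a)]
\item Under $\preceq_1$, a kinked order or $\preceq_{s,0}$, the supremum in $\M_1$ of two elements of $\M_p$ belongs to $\M_p$. The same holds under $\preceq_{s,1}$ if $p<1+s$.
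\item If $p\ge1+s$, then $\delta_0$ and $\frac23\delta_{-1}+\frac13\delta_1$ have no supremum in $(\M_p,\preceq_{s,1})$.
\end{enumerate}
\end{proposition}

\section{Multivariate model aggregation}\label{sec:multi}

Let $\M_p(\R^d)$ be the set of distributions on $\R^d$ with finite $p$th moment. Call an order on $\M_p(\R^d)$ \emph{admissible} if it satisfies (A1) with componentwise increasing Borel functions, satisfies (A2), and is preserved by every increasing affine map $\mathbf x\mapsto M\mathbf x+\mathbf b$. Here $M$ is any $d\times d$ matrix with nonnegative entries. The last condition says that a comparison of asset losses carries over to the losses of long portfolios, and for $d=1$ it is (A3). The usual stochastic order and the increasing convex, increasing concave and increasing directionally convex orders are all admissible.

\begin{theorem}\label{th:multi}
Let $d\ge2$ and $p\in[1,\infty)$. For every admissible order on $\M_p(\R^d)$, there are two distributions that have no supremum.
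\end{theorem}

Within this class, the failure of the familiar multivariate orders to be lattices cannot be repaired by another choice of test functions.

\section{Characterization of expectiles by equivalence in MA}\label{sec:ex}

A mapping $\rho:\M_1\to\R$ is a \emph{coherent risk measure} if $X\mapsto\rho(F_X)$ is monotone, translation invariant, positively homogeneous and convex on $L^1$ of an atomless probability space. Following \citet{MWW22} and \citet{CMWW24}, we say that $\rho$ satisfies \emph{equivalence in model aggregation} for an MA order $\preceq$, or \emph{$\preceq$-EMA}, if
\[
\rho(F\vee G)=\max\{\rho(F),\rho(G)\}\quad\text{for all }F,G\in\M_1.
\]
VaR satisfies $\preceq_1$-EMA but is not coherent. ES is coherent, but its worst-case value can be strictly smaller than its $\preceq_2$-aggregated value when the uncertainty set is not convex.

The expectile $\ex_\alpha(F)$ of \citet{NP87} is the unique zero of the function \eqref{eq:kink}, where $\alpha\in(0,1)$. It is coherent for $\alpha\ge1/2$ \citep{BKMR14}, and $\ex_{1/2}=\mean$.

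\begin{theorem}\label{th:ex}
A coherent risk measure $\rho:\M_1\to\R$ satisfies $\preceq$-EMA for some MA order $\preceq$ if and only if $\rho=\ex_\alpha$ for some $\alpha\in[1/2,1)$. If $\alpha>1/2$, then the order must be $\preceq_{1,\alpha}$, and
\begin{equation}\label{eq:exact}
\ex_\alpha\Big(\bigvee\mathcal F\Big)=\sup_{F\in\mathcal F}\ex_\alpha(F)
\end{equation}
for every nonempty $\mathcal F\subseteq\M_1$ for which the right-hand side is finite.
\end{theorem}

The characterizations in \citet{MWW22} and \citet{CMWW24} fix the order in advance, whereas Theorem~\ref{th:ex} determines the order and the risk measure together. It arrives at the same family as the elicitability characterization of \citet{Z16}, from a different axiom.

\section{Concluding remarks}\label{sec:conclude}

Among location- and scale-invariant orders generated by increasing functions, Theorem~\ref{th:main} describes the full range of the MA approach. The upper fractional orders connect the two aggregation rules of \citet{MWW22}. The kinked orders handle some uncertainty sets that neither rule can handle, and they make aggregation exact for a coherent risk measure.

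The invariance assumption cannot simply be dropped. For instance, comparing $\psi(X)$ and $\psi(Y)$ under $\preceq_2$ gives an order with suprema for every increasing bi-Lipschitz $\psi$. We have not classified orders without scale invariance, such as those of \citet{HTZ20}. Likewise, Theorem~\ref{th:multi} does not address multivariate orders that are only invariant under coordinatewise changes of location and scale.

\appendix
\bigskip
\begin{center}{\Large\bf Technical Appendices}\end{center}

Throughout, $\D=C_c^\infty(\R)$, and $\chi_n$ is a smooth probability density supported in $[-1/n,1/n]$. The Fourier transform is $\hat f(\xi)=\int\exp(-i\xi x)f(x)\,\d x$. We write $m(f)=\int f\,\d m$ and identify densities with measures. The notation $\Pi_\nu$ is also used for finite signed measures $\nu$ with finite $s$th absolute moment. The constant $C$ may change from line to line.

\section{Two lemmas on power orders}\label{app:power}

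In this appendix $u=u_{s,\alpha}$ with $0<s\le p$.

\begin{lemma}\label{lem:mean}
If $\alpha>0$ and $F\in\M_p$, then $r^{1-s}(\Pi_F(-r)-\alpha r^s)\to\alpha s\,\mean(F)$ as $r\to\infty$. For every $\alpha$, $F\preceq_{s,\alpha}G$ implies $\mean(F)\le\mean(G)$.
\end{lemma}

\begin{proof}
The expression equals $\int r(u(1+x/r)-u(1))\,\d F(x)$. The integrand tends to $\alpha sx$, and its absolute value is at most $C(|x|+|x|^p)$ for $r\ge1$. This proves the limit, and the comparison of means for $\alpha>0$. For $\alpha=0$, use \eqref{eq:reflect}.
\end{proof}

\begin{lemma}\label{lem:inverse}
Suppose that $u$ is not a polynomial. There is a real convolution operator $L$ with the following properties for $w,\phi\in\D$.
\begin{enumerate}[(i)]
\item $Lw$ is smooth and $O(|x|^{-2-s})$, $\int Lw\,\d x=0$, and $L[w(\lambda\,\cdot)]=\lambda^{1+s}(Lw)(\lambda\,\cdot)$ for $\lambda>0$.
\item There is a constant $c$, positive if $s<1$, such that for $x$ outside the support of $w$,
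\[
Lw(x)=c\int\frac{\alpha\id_{\{t>x\}}-(1-\alpha)\id_{\{t<x\}}}{|t-x|^{2+s}}\,w(t)\,\d t.
\]
\item $\Pi_{Lw}=w$.
\item If $L^*$ is convolution with the reflected kernel, then $\nu(\phi)=\int\Pi_\nu\,L^*\phi\,\d t$ for every finite signed measure $\nu$ with finite $s$th absolute moment.
\end{enumerate}
In particular, $\preceq_{s,\alpha}$ satisfies (A2).
\end{lemma}

\begin{proof}
We use the tempered distributions $k_\pm^\gamma(y)=y_\pm^{\gamma-1}/\Gamma(\gamma)$, defined for all real $\gamma$ by analytic continuation. They are homogeneous of degree $\gamma-1$, and their Fourier transforms equal $(\pm i\xi)^{-\gamma}$ for $\xi\ne0$, with principal powers \citep{GS64}.

Let $\gamma=1+s$ and $z=\alpha i^\gamma-(1-\alpha)i^{-\gamma}$. Then $z=0$ only if $\alpha=1/2$ and $s$ is an odd integer, in which case $u$ is a polynomial. The map $\nu\mapsto\Pi_\nu$ is convolution with $\Gamma(\gamma)(\alpha k_-^\gamma-(1-\alpha)k_+^\gamma)$, whose Fourier transform is $\Gamma(\gamma)z\xi^{-\gamma}$ for $\xi>0$. Define
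\[
Lw=\frac{(\alpha k_-^{-\gamma}-(1-\alpha)k_+^{-\gamma})*w}{\Gamma(\gamma)|z|^2}.
\]
Its Fourier multiplier is $\xi^\gamma/(\Gamma(\gamma)z)$ for $\xi\ge0$, and is determined by conjugation for $\xi<0$. Properties (i) and (ii) follow, with $c=1/(\Gamma(\gamma)\Gamma(-\gamma)|z|^2)$, which is zero for integer $s$. Property (i) holds for all Schwartz functions.

The two multipliers are reciprocal away from $0$. Hence (iii) holds for Schwartz functions whose Fourier transforms vanish near $0$. Take a Schwartz function $\zeta$ with $\hat\zeta=1$ near $0$, and put $\zeta_R=R^{-1}\zeta(\cdot/R)$. Applying (iii) to $w-w*\zeta_R$ gives
\[
\Pi_{Lw}-w=w*(\Pi_{L\zeta_R}-\zeta_R).
\]
By homogeneity, $\Pi_{L\zeta_R}(t)=R^{-1}\Pi_{L\zeta}(t/R)$. The right-hand side therefore tends to zero pointwise as $R\to\infty$, which proves (iii).

Applied to $\phi(-\,\cdot)$, (iii) reads $\phi(x)=\int u(x-t)L^*\phi(t)\,\d t$. Integrating against $\nu$ gives (iv). Fubini's theorem applies because $|u(x-t)|\le(1+|x|)^s(1+|t|)^s$ and $L^*\phi=O(|t|^{-2-s})$.
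\end{proof}

\section{Proof of Proposition \ref{prop:power}}\label{app:structure}

Let $\preceq$ be an MA order on $\M_p$, generated by $\mathcal U$.

\subsection*{Step 1: Linearization}

Let $V$ be the space of right-continuous functions $f$ of bounded variation that vanish at $\pm\infty$ and satisfy $\|f\|=\int(1+|x|)^p\,|\d f|<\infty$. It is closed under $f\mapsto|f|$. Define the convex cone
\[
K=\Big\{f\in V:\ -\int u\,\d f\ge0\text{ for all }u\in\mathcal U\Big\},
\]
and write $f\le_Kg$ if $g-f\in K$. Thus $F\preceq G$ if and only if $F-G\in K$.

Finitely many $f_i\in V$ can always be written as $f_i=c(B-F_i)$ with $c>0$ and $B,F_i\in\M_p$: take $cB$ to be the measure $\delta_0+\sum_i|\d f_i|$. It follows that $K$ contains all nonnegative $f\in V$ and is invariant under $f\mapsto f(a\,\cdot+b)$ for $a>0$. By Fubini's theorem, it is also invariant under $f\mapsto f*\chi_n$.

If $f_i\le_Kf_j$ for $i\in\{1,2\}$ and $j\in\{3,4\}$, then $c(B-F_1\vee F_2)$ lies between the two pairs. This yields the Riesz refinement property:
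\begin{equation}\label{eq:refine}
\begin{gathered}
\text{if }f_1+f_2=g_1+g_2\text{ with all four terms in }K,\text{ then there are }r_{ij}\in K\\
\text{with }r_{i1}+r_{i2}=f_i\text{ and }r_{1j}+r_{2j}=g_j.
\end{gathered}
\end{equation}
Indeed, take $r_{11}$ between the pair $0,\,f_1-g_2$ and the pair $f_1,\,g_1$, and solve for the other three terms.

\subsection*{Step 2: A compact set of measures}

The cone spanned by the derivatives of the test functions need not have a compact base, so we enlarge it. The absolutely continuous elements of $V$ form a separable normed space $V_{\rm ac}$. Let $D$ be a countable dense subset of $K\cap V_{\rm ac}$. By iterating the operations below countably many times, we obtain a countable $\mathbb Q$-linear subspace $W^0\subseteq V$ such that
\begin{itemize}
\item $W^0$ contains $D$ and all compactly supported, continuous, piecewise linear functions with rational nodes and values;
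\item $W^0$ is closed under $f\mapsto|f|$, $f\mapsto f*\chi_n$, and $f\mapsto f(a\,\cdot+b)$ for rational $a>0$ and $b$;
\item \eqref{eq:refine} holds with $K\cap W^0$ in place of $K$.
\end{itemize}
Let $W$ be the space of continuous elements of $W^0$, and let $W_K=W\cap K$. Since $f=f_+-f_-$, we have $W=W_K-W_K$.

A weighted sum of the measures $|\d f|$, $f\in W$, gives a finite measure $\eta_0$ with finite $p$th moment such that $|\d f|\le C_f\eta_0$ for all $f\in W$. Choose an increasing function $\omega\ge1$ with $\omega(r)\to\infty$ such that $\eta(\d y)=\omega(|y|)\eta_0(\d y)$ is still finite with finite $p$th moment. Define the positive continuous weight
\[
e(x)=\int\min\Big\{1,\Big(\frac{1+|y|}{1+|x|}\Big)^{p+1}\Big\}\,\eta(\d y).
\]
It has three properties.
\begin{itemize}
\item[(E1)] Every $f\in W$ is $o(e)$ at infinity, since $|f(x)|\le C_f\,\eta_0\{y:|y|\ge|x|\}\le C_f\,e(x)/\omega(|x|)$.
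\item[(E2)] We have $e(x)\ge\eta(\R)(1+|x|)^{-p-1}$ and $e(ax+b)\le\big(\max\{1,1/a\}(1+|b|)\big)^{p+1}e(x)$.
\item[(E3)] We have $\int e\,\d u<\infty$ for $u\in\mathcal U$. Indeed, summing over dyadic intervals gives $\int\min\{1,(r/(1+|x|))^{p+1}\}\,\d u(x)\le Cr^p$ for $r\ge1$.
\end{itemize}

Let $\mathcal C$ be the cone of nonnegative Radon measures $m$ with $m(e)<\infty$ and $m(f)\ge0$ for all $f\in W_K$. Its elements are tempered by (E2). By (E3) and integration by parts, $\d u\in\mathcal C$ for all $u\in\mathcal U$. The set
\[
S=\{m\in\mathcal C:m(e)\le1\}
\]
is compact and metrizable in the vague topology. To see this, note that by (E1) the map $m\mapsto e\,m$ identifies $S$ with a weak$^*$ closed subset of the unit ball of $C_0(\R)^*$.

Let $T_{a,b}m$ be the image of $m$ under $x\mapsto ax+b$. For $f\in W\cup\{e\}$, the number $(T_{a,b}m)(f)$ is continuous in $(a,b)$ by dominated convergence. The invariance of $\mathcal C$ under $T_{a,b}$ therefore extends from rational parameters to all $a>0$ and $b\in\R$.

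\subsection*{Step 3: The set $S$ is a simplex}

We show that any $m_1,m_2\in\mathcal C$ have an infimum in the order defined by $\mathcal C$, by adapting the Riesz--Kantorovich formula. For $f\in W_K$, put
\[
\Phi(f)=\inf\{m_1(g_1)+m_2(g_2):\ g_1,g_2\in W_K,\ f\le_Kg_1+g_2\}.
\]
Then $\Phi$ is subadditive and $0\le\Phi(f)\le\min\{m_1(f),m_2(f)\}$. Adding $|f-\tilde f|$ to $g_1$ shows that $|\Phi(f)-\Phi(\tilde f)|\le m_1(|f-\tilde f|)$. In particular, $\Phi(f*\chi_n)\to\Phi(f)$ by dominated convergence.

To prove additivity, let $f_1+(f_2+h)=g_1+g_2$ with all five functions in $W_K$. Apply \eqref{eq:refine} within $W^0$ and convolve the result with $\chi_n$. The functions $r_{ij}*\chi_n$ belong to $W_K$, and they show that
\[
\Phi(f_1*\chi_n)+\Phi(f_2*\chi_n)\le m_1(g_1*\chi_n)+m_2(g_2*\chi_n).
\]
Letting $n\to\infty$ and taking the infimum gives $\Phi(f_1)+\Phi(f_2)\le\Phi(f_1+f_2)$.

Thus $\Phi$ extends to an additive functional on $W$, with $|\Phi(f)|\le m_1(|f|)$. The space $W$ is dense in $L^1(m_1)$, and its nonnegative elements are dense in the positive cone. Hence $\Phi(f)=m(f)$ on $W$ for some measure $0\le m\le m_1$, and $m\in\mathcal C$. Each $m_i-m$ is nonnegative on $W_K$. It is therefore a nonnegative measure, and it belongs to $\mathcal C$.

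If $m'$, $m_1-m'$ and $m_2-m'$ belong to $\mathcal C$, then $m'(f)\le m'(g_1+g_2)\le m_1(g_1)+m_2(g_2)$ in the definition of $\Phi$. So $m-m'\in\mathcal C$, and $m$ is the required infimum. Infima in a cone commute with adding an element of the cone, so $\mathcal C-\mathcal C$ is a vector lattice.

We now use the theorem of Choquet and Meyer \citep[Sections 3 and 10]{Ph01}: \emph{if $S$ is a metrizable compact convex subset of a locally convex space and the cone generated by $S\times\{1\}$ is a lattice in its own order, then each point of $S$ is the barycenter of exactly one probability measure carried by the extreme points of $S$.}

In our case this cone is isomorphic to $\mathcal C\times\R_+$ through $(m,t)\mapsto(m,t-m(e))$, so the theorem applies. The nonzero extreme points of $S$ form the set $\mathcal E$ of measures $m$ that span extreme rays of $\mathcal C$ and satisfy $m(e)=1$. We obtain two facts.
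\begin{itemize}
\item[(C1)] Every element of $\mathcal C$ equals $\int_{\mathcal E}m\,\sigma(\d m)$ for some finite measure $\sigma\ge0$.
\item[(C2)] If $\sigma$ is a finite complex Borel measure on $\mathcal E$ with $\int_{\mathcal E}m\,\sigma(\d m)=0$, then $\sigma=0$.
\end{itemize}
For (C2), we may assume that $\sigma$ is real. Its positive and negative parts have the same barycenter, and evaluation at $e$ shows that they have the same mass. They are equal by uniqueness.

\subsection*{Step 4: The extreme points}

Write $[m]=m/m(e)$. The affine group acts on $\mathcal E$ by $m\mapsto[T_{a,b}m]$, continuously in $(a,b)$. Let $\Sigma(m)$ be the intersection of $(0,\infty)$ with the support of the distribution $\hat m$. The next lemma is the key to the proof. The device of averaging over dilations is familiar from the reproducing formula of \citet{C64}.

\begin{lemma}\label{lem:orbit}
Let $m_1,m_2\in\mathcal E$ and $\xi_i\in\Sigma(m_i)$. Every neighborhood of $\xi_1/\xi_2$ contains a number $a$ such that $m_2=[T_{a,b}m_1]$ for some $b\in\R$.
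\end{lemma}

\begin{proof}
Let $I_i\subset(0,\infty)$ be a compact neighborhood of $\xi_i$. Choose $\theta_i\in\D$, supported in $I_i$, with $\langle\hat m_i,\theta_i\rangle\ne0$. Put $n_i=\int\theta_i(a)\,T_{a,0}m_i\,\d a$. Since the Fourier transform of $T_{a,0}m_i$ is $\hat m_i(a\,\cdot)$, a change of variables shows that on $(0,\infty)$ the distribution $\hat n_i$ is the smooth function
\[
\hat n_i(\xi)=\xi^{-1}\langle\hat m_i,\theta_i(\cdot/\xi)\rangle.
\]
Both functions are nonzero on an open interval containing $1$. Take a nonzero Schwartz function $\psi$ with $\hat\psi$ compactly supported in that interval, and define Schwartz functions $k_i$ by $\hat k_i=\hat\psi/\hat n_i$. Then
\[
\psi=k_i*n_i=\iint\theta_i(a)k_i(b)\,T_{a,b}m_i\,\d a\,\d b,\qquad i=1,2.
\]
By (E2), the complex measure $\theta_i(a)k_i(b)(T_{a,b}m_i)(e)\,\d a\,\d b$ is finite. Let $\sigma_i$ be its image under $(a,b)\mapsto[T_{a,b}m_i]$. This measure has barycenter $\psi$ and is carried by the $\sigma$-compact set $O_i=\{[T_{a,b}m_i]:a\in I_i,\ b\in\R\}$.

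By (C2), $\sigma_1=\sigma_2$, and this measure is nonzero because $\psi\ne0$. Hence $O_1$ and $O_2$ meet. This gives $m_2=[T_{a_1/a_2,b}m_1]$ for some $a_i\in I_i$ and some $b$. The neighborhoods $I_i$ were arbitrary.
\end{proof}

Let $m\in\mathcal E$ be different from normalized Lebesgue measure. If $T_{1,b}m=cm$, then $c^n=(T_{1,nb}m)(e)$ grows at most polynomially in $n\in\mathbb Z$, so $c=1$. The periods of $m$ form a closed proper subgroup of $\R$. Thus infinitely many of the points $[T_{1,b}m]$ are distinct, and by (C2) the translates of $m$ span an infinite-dimensional space. In particular, $m$ is neither a polynomial nor a trigonometric polynomial. Since $m$ is real, the support of $\hat m$ is symmetric, and so $\Sigma(m)\ne\emptyset$.

Suppose that $m$ is periodic. Then $\Sigma(m)$ contains at least two points, and Lemma~\ref{lem:orbit} gives $m=[T_{a,b}m]$ with $a\ne1$. This is impossible, because $T_{a,b}$ multiplies the least period by $a$. Hence the continuous map $b\mapsto[T_{1,b}m]$ is injective. By (C2), $k*m\ne0$ for every nonzero Schwartz function $k$. Therefore $\Sigma(m)=(0,\infty)$.

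The affine maps with $[T_{a,b}m]=m$ form a closed group. It contains no nontrivial translation, and commutators of affine maps are translations, so it is abelian. By Lemma~\ref{lem:orbit}, the slopes $a$ of its elements are dense in $(0,\infty)$. An element with $a\ne1$ has a unique fixed point $x_0$, which is then fixed by the whole group. Being closed, the group contains every dilation about $x_0$.

Let $m_0=T_{1,-x_0}m$. Then $m_0(aB)=c(a)m_0(B)$ for Borel sets $B$, where $c$ is continuous and multiplicative. So $c(a)=a^s$ for some $s\in\R$. If $m_0$ is concentrated at $0$, it is a multiple of $\delta_0$. Otherwise $m_0((0,a])=c_+a^s$ and $m_0([-a,0))=c_-a^s$ with $c_++c_->0$. Letting $a\downarrow0$ shows that $s>0$, and hence $m_0(\{0\})=0$. In this case $m_0$ is a multiple of $\d u_{s,\alpha}$ with $\alpha=c_+/(c_++c_-)$.

By Lemma~\ref{lem:orbit}, all elements of $\mathcal E$ other than normalized Lebesgue measure lie in one orbit. We conclude that \emph{$\mathcal E$ consists of the normalized translates of $m_0$, and possibly normalized Lebesgue measure}, provided that some $m$ as above exists.

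\subsection*{Step 5: Recovering the order}

For $u\in\mathcal U$, represent $\d u$ by a measure $\sigma_u$ as in (C1). By (A2), some $u\in\mathcal U$ is not affine. So $m_0$ exists, and this $\sigma_u$ gives positive mass to the translates of $m_0$.

Suppose that $m_0$ is a multiple of $\delta_0$. Then all elements of $D$ are nonnegative. By density and mollification, so are all elements of $K$. Hence $\preceq$ is $\preceq_1$.

Suppose that $m_0$ is a multiple of $\d u_{s,\alpha}$. For the nonaffine $u$ above, $u(r)-u(-r)\ge cr^s$ for some $c>0$ and all large $r$, so $s\le p$. For each $t$, the functional $f\mapsto-\int u_{s,\alpha}(x-t)\,\d f(x)$ is therefore continuous on $V$. It is nonnegative on $D$, and hence on $K\cap V_{\rm ac}$. If $F\preceq G$, apply this to $(F-G)*\chi_n$ to get $(\Pi_G-\Pi_F)*\chi_n\ge0$. By continuity, $F\preceq_{s,\alpha}G$.

Conversely, let $F\preceq_{s,\alpha}G$. Then $m(F-G)\ge0$ for every $m\in\mathcal E$, where Lemma~\ref{lem:mean} covers Lebesgue measure. Every $u\in\mathcal U$ is continuous, since $\d u$ is a mixture of atomless measures, and $\int|F-G|\,\d u<\infty$ by the growth condition. Thus
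\[
\int u\,\d G-\int u\,\d F=\int(F-G)\,\d u=\int_{\mathcal E}m(F-G)\,\sigma_u(\d m)\ge0.
\]
Hence $F\preceq G$. \qed

\section{Proof of Proposition \ref{prop:exclude}}\label{app:exclude}

Suppose that $\preceq_{s,\alpha}$ is an MA order on $\M_p$, with $(s,\alpha)$ as in the proposition. A polynomial $u_{s,\alpha}$ would detect only finitely many moments, contrary to (A2). So Lemma~\ref{lem:inverse} applies. We show that $L$ must satisfy a local inequality of Kato type, and then that it does not.

\subsection*{Step 1: Barrier functions}

We claim that there is $q\in\D$ with $q\ge0$, $q(0)=0$ and $Lq(0)>0$. If $s<1$, then $\alpha>0$, and any nonzero $q\ge0$ supported in $(0,\infty)$ works by Lemma~\ref{lem:inverse}(ii).

Let $s>1$, and suppose that there is no such $q$. Take $w\in\D$ with $w(0)=w'(0)=0$. Take $q_0\in\D$ with $q_0\ge0$ and $q_0(x)=x^2$ on an interval containing $0$ and the support of $w$. For some $C$ and all $\lambda\ge1$, both functions $C\lambda^2q_0\pm w(\lambda\,\cdot)$ are nonnegative and vanish at $0$. Hence
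\[
\lambda^{1+s}|Lw(0)|\le-C\lambda^2Lq_0(0),
\]
which forces $Lw(0)=0$. Consequently $Lw(0)=c_0w(0)+c_1w'(0)$ for all $w\in\D$, and homogeneity gives $c_0=c_1=0$. By translation invariance $L=0$, contradicting Lemma~\ref{lem:inverse}(iii). This proves the claim.

Choose $r>0$ with $Lq>0$ on $[-3r,3r]$, and let $J=(-r,r)$. For every $t\in\R$ there is $q_t\in\D$ with
\begin{equation}\label{eq:barrier}
q_t\ge0,\qquad q_t(t)=0,\qquad\inf_JLq_t>0.
\end{equation}
For $|t|\le2r$, take $q_t=q(\cdot-t)$. For $|t|>2r$, take $q_t=(1-\psi)q$, where $\psi\in\D$ has values in $[0,1]$ and $\psi(t)=1$. As the support of $\psi$ shrinks to $\{t\}$, $L(\psi q)\to0$ uniformly on $J$ by Lemma~\ref{lem:inverse}(ii).

\subsection*{Step 2: An inequality forced by suprema}

Let $v_1,v_2\in\D$, $v=\max\{v_1,v_2\}$ and $\beta=\min\{Lv_1,Lv_2\}$. We claim that
\begin{equation}\label{eq:kato}
\int v\,L^*\phi\,\d t\ge\int\beta\phi\,\d x\quad\text{for all nonnegative }\phi\in\D\text{ supported in }J.
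\end{equation}

Fix $\varepsilon>0$, and choose $w^0\in\D$ with $v\le w^0\le v+\varepsilon/2$. By \eqref{eq:barrier}, for large $C_t>0$ the function $w_t=w^0+C_tq_t$ satisfies $Lw_t\ge\beta$ on $J$. The open sets $\{w_t<v+\varepsilon\}$ cover $\R$ and have compact complements. So finitely many of these functions, denoted by $w_1,\dots,w_n$, satisfy
\[
v\le\min_jw_j\le v+\varepsilon.
\]

The densities $Lv_i$ and $Lw_j$ may lack a $p$th moment, and we correct this first. Choose $\zeta\in\D$ with $\int\zeta\,\d x=1$ and vanishing moments of orders $1,\dots,\lceil p\rceil$. Take its support in $[-2,-1]$ if $\alpha>0$, and in $[1,2]$ if $\alpha=0$. For $w\in\D$, put $w^R=w-w*\zeta_R$, where $\zeta_R=R^{-1}\zeta(\cdot/R)$. The moments of $w^R$ of orders $0,\dots,\lceil p\rceil$ vanish. A Taylor expansion in Lemma~\ref{lem:inverse}(ii) gives $Lw^R=O(|x|^{-3-s-\lceil p\rceil})$, so $Lw^R$ has a finite $p$th absolute moment. Also, $Lw-Lw^R=(Lw)*\zeta_R\to0$ uniformly as $R\to\infty$.

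Let $\kappa=\delta_1-\delta_0$ and $g=\Pi_\kappa\ge0$. We have $|w*\zeta_R|\le C/R$, and for large $R$ we have $g\ge R^{s-1}/C$ on the support of $w*\zeta_R$. Therefore $|w^R-w|\le CR^{-s}g$ on $\R$.

Fix $R$ large, and define the signed measures
\[
\mu_i=Lv_i^R-\varepsilon\kappa,\qquad\nu_j=Lw_j^R+\varepsilon\kappa.
\]
They have mass zero and finite $p$th absolute moments. By Lemma~\ref{lem:inverse}(iii),
\[
v_i-2\varepsilon g\le\Pi_{\mu_i}\le v_i\le w_j\le\Pi_{\nu_j}\le w_j+2\varepsilon g.
\]
On $J$, each of them is at least $(\beta-\varepsilon)\,\d x-\varepsilon|\kappa|$.

Let $\tau$ be the infimum of all $\mu_i$ and $\nu_j$ in the usual lattice of signed measures, minus a unit mass outside $J$. The measures $\mu_i-\tau$ and $\nu_j-\tau$ are nonnegative and have the same mass $M>0$. After division by $M$, they are elements of $\M_p$, and each $(\nu_j-\tau)/M$ dominates both $(\mu_i-\tau)/M$. Let $H$ be the supremum of these two distributions, and put $\nu=MH+\tau$. Then
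\[
\nu\ge\tau,\qquad v-2\varepsilon g\le\Pi_\nu\le v+\varepsilon+2\varepsilon g.
\]
By Lemma~\ref{lem:inverse}(iv),
\[
\int v\,L^*\phi\,\d t+\varepsilon\int(1+2g)|L^*\phi|\,\d t\ \ge\ \nu(\phi)\ \ge\ \int(\beta-\varepsilon)\phi\,\d x-\varepsilon|\kappa|(\phi).
\]
The second integral is finite and does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:kato}.

\subsection*{Step 3: The contradiction}

Let $s<1$ and $0<\alpha<1$. Take nonzero $v_1,v_2\ge0$ with disjoint supports to the left of $-r$. By Lemma~\ref{lem:inverse}(ii), $Lv_1<0$ and $Lv_2<0$ on $J$. Here $v=v_1+v_2$, so \eqref{eq:kato} says that $Lv_1+Lv_2\ge\min\{Lv_1,Lv_2\}$ on $J$. This is false.

Let $s>1$. Take $v_1(t)=t\psi(t)$ and $v_2=0$, where $\psi\in\D$, $\psi\ge0$ and $\psi(0)=1$. A nonnegative distribution is a measure. So by \eqref{eq:kato}, the distribution $\phi\mapsto\int v\,L^*\phi\,\d t$ is a signed Radon measure on $J$. For any $\phi\in\D$, its values at $\phi(\lambda\,\cdot)$ therefore remain bounded as $\lambda\to\infty$. These values are
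\[
\lambda^{s-1}\int t_+\,\psi(t/\lambda)\,L^*\phi(t)\,\d t.
\]
By dominated convergence, $\int t_+L^*\phi(t)\,\d t=0$ for all $\phi\in\D$. Replacing $\phi$ by $\phi''$ and integrating by parts gives $L^*\phi(0)=0$. Thus $L=0$, contradicting Lemma~\ref{lem:inverse}(iii). \qed

\section{Proofs for Section \ref{sec:compute} and of Theorem \ref{th:main}}\label{app:exist}

We use the following standard fact \citep[Section 1.5]{MS02}: a function $h$ equals $\pi_H$ for some $H\in\M_1$ with mean $\mu$ if and only if
\begin{equation}\label{eq:stoploss}
h\text{ is convex and }h(t)-(\mu-t)_+\to0\text{ as }|t|\to\infty.
\end{equation}
In particular, a convex $h$ with $\pi_F\le h\le\pi_G$ for some $F,G\in\M_1$ has this form, because $h(t)+t$ is convex and bounded near $-\infty$.

We also need a simple comparison. Suppose that $s=1$, or that $s<1$ and $\alpha=1$. If $G$ has bounded support and $\mean(G)\le0$, then
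\begin{equation}\label{eq:far}
\Pi_G\le\Pi_{\delta_0}\quad\text{outside a compact set}.
\end{equation}
This follows from Jensen's inequality, since for large $|t|$ the function $u_{s,\alpha}(\cdot-t)$ is increasing and concave on any fixed bounded interval.

\begin{proof}[Proof of Theorem \ref{th:complete}]
The orders $\preceq_1$ and $\preceq_2$ make $\M_1$ a complete lattice \citep{KR00,MWW22}. Under any power order, two distributions are bounded by their infimum and supremum for $\preceq_1$. By \eqref{eq:reflect}, it is enough to construct the suprema in (a) and (b). Let $G$ be an upper bound of $\mathcal F$.

(a) Define
\[
Ah(x)=c_s\int_0^\infty h(x+y)\,y^{-s}\,\d y,\qquad c_s=\frac1{\Gamma(1+s)\Gamma(1-s)}.
\]
The beta integral and Tonelli's theorem give $A\Pi_F=\pi_F$ for $F\in\M_1$. In particular, $\preceq_{s,1}$ implies $\preceq_2$. We proceed in three steps.

\emph{First, let $Q$ be continuous with $\Pi_F\le Q\le\Pi_G$ for some $F\in\M_1$. If $AQ$ is convex, then $Q=\Pi_H$ for some $H\in\M_1$.} By \eqref{eq:stoploss}, $AQ=\pi_H=A\Pi_H$ for some $H$. For $\phi\in\D$, put $\psi(x)=\int_{-\infty}^x(x-y)^{s-1}\phi'(y)\,\d y$. This function vanishes on a left half-line and is $O(x^{s-2})$ at $+\infty$, so it is integrable. The beta integral gives
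\[
\int_{-\infty}^t(t-x)^{-s}\psi(x)\,\d x=\Gamma(s)\Gamma(1-s)\phi(t).
\]
Since $\pi_H$ is bounded on right half-lines, we may integrate $AQ=A\Pi_H$ against $\psi$ and use Fubini's theorem. This gives $\int Q\phi\,\d t=\int\Pi_H\phi\,\d t$, so $Q=\Pi_H$.

\emph{Second, if $F_1,F_2\preceq_{s,1}G$, then $A\max\{\Pi_{F_1},\Pi_{F_2}\}$ is convex.} Suppose that $h$ is smooth and that, on each right half-line, $|h|$, $|h'|$ and $|h''|$ are bounded by a multiple of $\Pi_G(\cdot-1)$. Differentiation under the integral, Taylor's formula and Fubini's theorem give
\begin{equation}\label{eq:second}
(Ah)''(x)=A(h'')(x)=c_s\,s(1+s)\int_0^\infty\frac{h(x+y)-h(x)-yh'(x)}{y^{2+s}}\,\d y.
\end{equation}
This applies to $h_i=\Pi_{F_i}*\chi_n$, for which $Ah_i=\pi_{F_i}*\chi_n$ is convex. It also applies to
\[
h=h_2+\vartheta(h_1-h_2),\qquad\text{where }\vartheta(x)=\tfrac12\big(x+\sqrt{x^2+\varepsilon^2}-\varepsilon\big).
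\]
Fix $x$, and let $\lambda=\vartheta'(h_1(x)-h_2(x))\in[0,1]$. By convexity of $\vartheta$, the numerator in \eqref{eq:second} for $h$ is at least $\lambda$ times that for $h_1$ plus $1-\lambda$ times that for $h_2$. This is the pointwise argument of \citet{CC03}. Hence
\[
(Ah)''(x)\ge\lambda(Ah_1)''(x)+(1-\lambda)(Ah_2)''(x)\ge0.
\]
Let $\varepsilon\downarrow0$ and then $n\to\infty$. Dominated convergence proves the second step.

\emph{Third, $P=\Pi_H$ for some $H\in\M_1$.} By the first two steps and induction, the maximum of finitely many $\Pi_F$ with $F\in\mathcal F$ has this form. The family $\{\Pi_F\}$ is equicontinuous, since $|\Pi_F(t)-\Pi_F(t')|\le|t-t'|^s$. Hence $P$ is continuous and is the increasing limit of a sequence of such maxima. By monotone convergence $AP$ is convex, and the first step applies. Clearly $H=\bigvee\mathcal F$ and $\pi_H=AP$.

(b) For $F\in\M_1$, both limits in the statement equal $\mean(F)$ when $P$ is replaced by $\Pi_F$. The function $P$ is convex and lies between $\Pi_F$ and $\Pi_G$ for $F\in\mathcal F$. So the two limits for $P$ exist, are finite, and are at most $\mean(G)$.

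The function $Q=\max\{P,\Pi_{\delta_\mu}\}$ is convex, and $Q-\Pi_{\delta_\mu}\to0$ at $\pm\infty$. By \eqref{eq:kink} and \eqref{eq:stoploss}, $Q=\Pi_H$ for some $H\in\M_1$ with mean $\mu$. This $H$ is an upper bound of $\mathcal F$. For any upper bound $G$, Jensen's inequality gives $\Pi_G\ge\Pi_{\delta_{\mean(G)}}\ge\Pi_{\delta_\mu}$, and so $\Pi_G\ge Q$. Thus $H=\bigvee\mathcal F$. If $\mathcal F$ is finite, then $\mu=\max_{F\in\mathcal F}\mean(F)$, and Jensen's inequality gives $Q=P$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
(a) Let $F,G\in\M_p$. A cdf that lies between $\min\{F,G\}$ and $\max\{F,G\}$ belongs to $\M_p$. This settles $\preceq_1$. By \eqref{eq:reflect}, it remains to treat suprema and infima for $\preceq_{1,\alpha}$ with $\alpha>1/2$, and for $\preceq_{s,1}$.

\emph{Kinked orders.} The supremum $H$ satisfies $\Pi_H=\max\{\Pi_F,\Pi_G\}$; for $\alpha=1$, this follows directly from \eqref{eq:stoploss}. Taking right derivatives in \eqref{eq:kink} shows that $H(t)\in\{F(t),G(t)\}$ for each $t$. So $H\in\M_p$.

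For the infimum, let $E_F(q)=\int_q^1F^{-1}(r)\,\d r$ for $q\in[0,1]$, and let $\Lambda_F=(1-\alpha)\mean(F)+(2\alpha-1)E_F$. The conjugacy formulas
\[
E_F(q)=\inf_t\{(1-q)t+\pi_F(t)\},\qquad\pi_F(t)=\sup_q\{E_F(q)-(1-q)t\}
\]
show that $\preceq_{1,\alpha}$ is the pointwise order of the functions $\Lambda_F$. The concave function $\Lambda=\min\{\Lambda_F,\Lambda_G\}$ has $\Lambda(0)=\alpha\mu$ and $\Lambda(1)=(1-\alpha)\mu$, where $\mu=\min\{\mean(F),\mean(G)\}$. Hence $\Lambda=\Lambda_H$ for the distribution $H$ with quantile function $-\Lambda'/(2\alpha-1)$. At almost every point, this quantile function equals $F^{-1}$ or $G^{-1}$. So the infimum $H$ belongs to $\M_p$.

\emph{Infima for $\preceq_{s,1}$.} Let $H=F_Z$ be the infimum of $F$ and $G$ in $\M_1$. Then $H\preceq_2F$ and $H\preceq_2G$, so $\E[Z_+^p]<\infty$. If $\mean(H)=\min\{\mean(F),\mean(G)\}$, then $H$ is below $F$ or $G$ in convex order, and $H\in\M_p$.

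Otherwise, choose $c$ with $\mean(H)<c<\min\{\mean(F),\mean(G)\}$. Let $H_n$ be the distribution of $\max\{Z,-n\}$, so that $\Pi_{H_n}=\Pi_H$ on $[-n,\infty)$. For large $n$ we have $\mean(H_n)\le c$. Jensen's inequality and Lemma~\ref{lem:mean} then give, for large $n$,
\[
\Pi_{H_n}(t)\le(c-t)^s\le\min\{\Pi_F(t),\Pi_G(t)\}\quad\text{for all }t\le-n.
\]
Thus $H_n$ is a lower bound of $F$ and $G$ that dominates $H$. So $H=H_n$, and $H\in\M_p$.

\emph{Suprema for $\preceq_{s,1}$ with $p<1+s$.} Write $F=F_X$, $G=F_Y$ and $H=F\vee G=F_Z$. We may assume that $\mean(G)\le\mean(F)=0$, so that $\mean(H)\ge0$. Since $\pi_H\le\pi_F+\pi_G$, we have $\E[Z_+^p]=p(p-1)\int_0^\infty r^{p-2}\pi_H(r)\,\d r<\infty$.

Define $\Delta=\Pi_F+\Pi_G$ on $[0,\infty)$, and
\[
\Delta(-r)=sr^{s-1}\,\E[(X_--r)_++(Y_--r)_+],\qquad r>0.
\]
Apply the tangent inequality $y^s\le r^s+sr^{s-1}(y-r)$ to $y=(X+r)_+$ and to $y=(Y+r)_+$. This shows that $\Pi_H\le\Pi_{\delta_0}+\Delta$ on $\R$. By Tonelli's theorem, $\int\Delta(t)|t|^{p-1-s}\,\d t\le C\,\E[|X|^p+|Y|^p]$. Applying the operator $A$ gives
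\[
\E[(Z_--r)_+]=\pi_H(-r)-r-\mean(H)\le A\Delta(-r).
\]
Since $1<p<1+s$, we have $\int_{t_-}^\infty r^{p-2}(t+r)^{-s}\,\d r\le C|t|^{p-1-s}$ for $t\ne0$. Therefore
\[
\E[Z_-^p]\le p(p-1)\int_0^\infty r^{p-2}A\Delta(-r)\,\d r\le C\int\Delta(t)|t|^{p-1-s}\,\d t<\infty.
\]

(b) Let $G=\frac23\delta_{-1}+\frac13\delta_1$, and let $H=F_Z$ be the supremum of $\delta_0$ and $G$ in $\M_1$. Then $\Pi_H=\Pi_{\delta_0}+w$ with $w=(\Pi_G-\Pi_{\delta_0})_+$. We have $w(0)>0$, and $w$ has compact support by \eqref{eq:far}. To the left of this support, $H$ has the density
\[
(Aw)''(x)=c_s\,s(1+s)\int\frac{w(t)}{(t-x)^{2+s}}\,\d t.
\]
This is asymptotic to a positive multiple of $|x|^{-2-s}$. Hence $H\notin\M_p$.

Since $\Pi_H(1)=0$, we have $Z\le1$. The distribution $H_n$ of $\max\{Z,-n\}$ is therefore an upper bound of $\delta_0$ and $G$ with bounded support. A supremum $H'$ in $\M_p$ would satisfy $\Pi_H\le\Pi_{H'}\le\Pi_{H_n}$ for all $n$. Since $\Pi_{H_n}=\Pi_H$ on $[-n,\infty)$, this forces $H'=H$, a contradiction.
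\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The listed orders are admissible by Lemma~\ref{lem:inverse}. They have suprema by Theorem~\ref{th:complete} and Proposition~\ref{prop:moments}(a). Conversely, by Proposition~\ref{prop:power}, an MA order other than $\preceq_1$ is a power order. The parameters that are not listed are excluded by Proposition~\ref{prop:exclude}, by Proposition~\ref{prop:moments}(b), and, for $(s,\alpha)=(1,1/2)$, by (A2).
\end{proof}

\section{Proofs for Sections \ref{sec:multi} and \ref{sec:ex}}\label{app:rest}

\begin{proof}[Proof of Theorem \ref{th:multi}]
Suppose that any two distributions have a supremum under an admissible order $\preceq$. Its restriction to distributions on the first coordinate axis is an admissible order $\preceq'$ on $\M_p$. By invariance,
\begin{equation}\label{eq:project}
F_{\mathbf X}\preceq F_{\mathbf Y}\ \Longrightarrow\ F_{\mathbf w^\top\mathbf X}\preceq'F_{\mathbf w^\top\mathbf Y}\quad\text{for all }\mathbf w\in\R_+^d.
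\end{equation}
It follows that the first marginal of a supremum for $\preceq$ of two distributions on the axis is their supremum for $\preceq'$. So $\preceq'$ is one of the orders in Theorem~\ref{th:main}.

Below we write only the first two coordinates and set the others to zero. By \eqref{eq:project} and (A2), a marginal that is shared by a lower and an upper bound is also shared by every distribution between them.

We start from the classical configuration of \citet{KKO77}. Let
\[
B_1=\tfrac12(\delta_{(0,0)}+\delta_{(1,1)}),\qquad B_2=\tfrac12(\delta_{(1,0)}+\delta_{(0,1)}).
\]
By monotonicity, both dominate $\frac12(\delta_{(0,0)}+\delta_{(1,0)})$ and $\frac12(\delta_{(0,0)}+\delta_{(0,1)})$. The supremum of the latter pair thus has the same marginals as $B_1$ and $B_2$, and so it is a mixture of them. As this mixture lies below both, (A1) shows that $B_1$ and $B_2$ are comparable.

By \eqref{eq:project}, $\frac12(\delta_0+\delta_2)$ and $\delta_1$ are comparable under $\preceq'$. They are not comparable under $\preceq_1$. Nor are they under $\preceq_{s,1}$ with $s<1$, as evaluation at $t=0$ and $t=1$ shows, or under $\preceq_{s,0}$, by reflection. Hence $\preceq'$ is a kinked order $\preceq_{1,\alpha}$. On distributions with equal means, it is the convex order if $\alpha>1/2$ and its reverse if $\alpha<1/2$. Accordingly, $B_2\preceq B_1$ in the first case and $B_1\preceq B_2$ in the second.

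Next we use the four permutations which show that the Bruhat order is not a lattice; see \citet{LS96}. Identify a permutation of $\{0,1,2\}$, written as its list of values, with the uniform distribution on its graph. Let
\[
C_1=(1,2,0),\quad C_2=(2,0,1),\quad T_1=(1,0,2),\quad T_2=(0,2,1).
\]
Each $T_j$ is obtained from each $C_i$ by exchanging two values that are in decreasing order. So $T_j-C_i$ is a positive multiple of the image of $B_1-B_2$ under an increasing affine map. Thus $C_i\preceq T_j$ for all $i,j$ if $\alpha>1/2$, and $T_j\preceq C_i$ for all $i,j$ if $\alpha<1/2$.

Let $H$ be the supremum of the lower pair. Its two marginals are uniform on $\{0,1,2\}$. In both cases, \eqref{eq:project} gives
\[
C_i(\varphi)\le H(\varphi)\le T_j(\varphi)
\]
whenever $\varphi$ is a convex function of a nonnegative linear form. Taking $\varphi=(x+y-3)_+$ with $T_2$, and $\varphi=(1-x-y)_+$ with $T_1$, shows that $H$ has no mass at $(2,2)$ or $(0,0)$. Taking $\varphi=(3x+y-6)_+$ with $C_2$, and $\varphi=(2-3x-y)_+$ with $C_1$, then shows that $H$ has mass at least $1/3$ at each of $(2,1)$ and $(0,1)$. This contradicts the uniformity of the second marginal.
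\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
Call the orders $\preceq_{s,1}$ with $0<s<1$ and $\preceq_{1,\alpha}$ with $\alpha>1/2$ the \emph{upper} orders. For these, $u=u_{s,\alpha}$ is subadditive. Hence $\Pi_F(t)\le\Pi_F(c)+u(c-t)$, and
\begin{equation}\label{eq:dirac}
F\preceq\delta_c\iff\Pi_F(c)\le0.
\end{equation}

\emph{Sufficiency.} The mean satisfies $\preceq_2$-EMA, because $\pi_{F\vee G}=\max\{\pi_F,\pi_G\}$ and $\pi_F(t)+t\to\mean(F)$ as $t\to-\infty$. For $1/2<\alpha<1$, \eqref{eq:dirac} says that $F\preceq_{1,\alpha}\delta_c$ if and only if $\ex_\alpha(F)\le c$. So a set on which $\ex_\alpha$ is bounded from above has an upper bound, and it has a supremum by Theorem~\ref{th:complete}. A point mass dominates this supremum exactly when it dominates the set. This is \eqref{eq:exact}.

\emph{Necessity.} We use two standard properties of a coherent risk measure on $\M_1$. It is $L^1$-continuous \citep{KaR09}, and it is increasing in convex order \citep{FS16}, so that $\rho\ge\mean$.

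Suppose that $\rho\ne\mean$ satisfies $\preceq$-EMA. Then $\rho$ is increasing for $\preceq$, and so
\[
\rho(F)\le\bar\rho(F):=\inf\{c:F\preceq\delta_c\}.
\]
We claim that $\rho=\bar\rho$. If not, then after a translation there is $F=F_X$ with $\rho(F)=0$ and $F\not\preceq\delta_0$. For every $\lambda>0$, the distribution $H_\lambda=\delta_0\vee F_{\lambda X}$ satisfies $\rho(H_\lambda)=0$. By Theorem~\ref{th:main}, there are two cases.

Suppose that $\preceq$ is an upper order. Then $\Pi_F(0)>0$ by \eqref{eq:dirac}, so $\Pi_{F_{\lambda X}}(t)=\lambda^s\Pi_F(t/\lambda)\to\infty$ locally uniformly as $\lambda\to\infty$. By \eqref{eq:far}, each $G$ with bounded support and mean zero satisfies $G\preceq H_\lambda$ for large $\lambda$. Hence $\rho(G)\le0$. It follows that $\rho=\mean$ on distributions with bounded support, and by continuity on $\M_1$. This was excluded.

Otherwise $\preceq$ is $\preceq_1$, $\preceq_{s,0}$, or $\preceq_{1,\alpha}$ with $\alpha<1/2$. Write $H_1=F_Z$. We have $\delta_0\preceq H_1$ and $\E[Z]\le\rho(H_1)=0$. In each case $Z\ge0$ almost surely. This is immediate for the first two orders, and for the third it follows from
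\[
0\le\Pi_{H_1}(0)=\alpha\E[Z]-(1-2\alpha)\E[Z_-].
\]
Hence $H_1=\delta_0$, which contradicts $F\not\preceq\delta_0$. The claim is proved.

It remains to compute $\bar\rho$. For $\preceq_1$ and for $\preceq_{s,1}$ with $s\le1$, it is the essential supremum, which is not finite on $\M_1$. For $\preceq_{1,\alpha}$ with $\alpha<1/2$, it is the mean, by Jensen's inequality and Lemma~\ref{lem:mean}. For $\preceq_{s,0}$ with $s<1$,
\[
\bar\rho(F_X)=\sup_{t\in\R}\Big\{t-\big(\E[(t-X)_+^s]\big)^{1/s}\Big\},
\]
a reflected form of the quantile bounds of \citet{P13}. We show that this functional is not increasing in convex order.

Let $X$ have finite support. The expression in braces is increasing to the left of the smallest atom. By the reverse Minkowski inequality, it is convex between consecutive atoms and to the right of the largest one. On this last interval it is bounded from above, and hence decreasing. The supremum is therefore attained at an atom. This gives $\bar\rho(\frac12\delta_0+\frac12\delta_1)=1-2^{-1/s}$. For the mean-preserving spread $\frac12\delta_0+\frac14\delta_{1-\varepsilon}+\frac14\delta_{1+\varepsilon}$, the values at the three atoms are
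\[
0,\qquad(1-\varepsilon)(1-2^{-1/s}),\qquad1+\varepsilon-\Big(\tfrac12(1+\varepsilon)^s+\tfrac14(2\varepsilon)^s\Big)^{1/s}.
\]
Since $\varepsilon=o(\varepsilon^s)$, all three are smaller than $1-2^{-1/s}$ for small $\varepsilon>0$. So $\bar\rho$ is not coherent.

The only remaining order is $\preceq_{1,\alpha}$ with $1/2<\alpha<1$, for which $\bar\rho=\ex_\alpha$. The parameter is determined by $\rho$, since $\ex_\alpha(\frac12\delta_0+\frac12\delta_1)=\alpha$.
\end{proof}

\begin{remark}\label{rem:distinct}
The proof shows that $\bar\rho(\frac12\delta_0+\frac12\delta_1)$ equals $1$, $\max\{\alpha,1/2\}$, $1-2^{-1/s}$ and $1$ in cases (a)--(d) of Theorem~\ref{th:main}, respectively. This number for an order, together with the same number for its reflection, determines the case and the parameter. So the listed orders are pairwise distinct.
\end{remark}

\end{document}
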